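# How Many Observer Signals Must a Platoon Relay? A Sharp Law for Identical Linear Controllers with Constant Spacing and Noisy Relative Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a platoon of $N$ followers that keeps a constant spacing using only noisy relative measurements. All followers run the same linear time-invariant controller, of any order and possibly tuned to $N$. Each passes $m$ scalar signals, such as observer states, to the vehicle behind it over an ideal link. Performance is measured by the amplitude gain: the worst ratio, over all frequencies, of the largest spacing error or control input to the largest disturbance, leader maneuver or sensor noise.

For vehicles with a positive actuator delay, we prove that the optimal amplitude gain is $N^{1/(4m+1)}$ up to logarithmic factors. With or without actuator delay, the gain can be kept bounded if and only if $m$ grows at least in proportion to $\log N$. An explicit finite-dimensional observer with $\lceil\log_4N\rceil$ signals achieves a bounded gain. Its peak-to-peak gain is $O(\log N)$, and no controller in the class improves this order, whatever $m$ is. In contrast, with a positive actuator delay, multiple-predecessor control that relays no internal signal needs at least order $\sqrt N$ predecessors.

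## I. Introduction

A platoon controller must stabilize every vehicle, and it must keep errors from growing with the length of the string. The second requirement, string stability, conflicts with short gaps. Under constant spacing, identical linear controllers that sense only the predecessor are string unstable [2], and related obstructions hold for any limited communication range [3]. The usual remedies are a time headway, which costs road capacity, and a broadcast from the leader, which does not scale.

The multiple-predecessor-following (MPF) topology reduces the required headway [4], [5]. Jiang, Abolfazli and Charalambous [1] added a second ingredient. Their followers estimate the leader-following error with a distributed observer and transmit observer states, so that distant vehicles need no leader broadcast. They report a smaller headway than that of [4], and they tune the observer heuristically against peaking. Their work raises three questions. Can relayed observer signals remove the headway altogether? How many signals does this take? Can peaking be avoided?

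With exact sensors and ideal links, one signal suffices: each vehicle forwards the sum of the spacing errors ahead of it. This is noted in [6], and leader-information controllers are developed in [7]. However, that sum also accumulates the errors of up to $N$ sensors.

The closest negative results are due to Farnam and Sarlette. For uncertain links and controllers independent of $N$, they rule out scalar messages, and also vector messages under a bounded static gain and a stronger norm. They leave general vector messages open [6]. They also prove an impossibility result when every hop takes a fixed time [8]. Other work treats the coherence of the whole formation [9], [10], bidirectional designs [11] and heterogeneous designs [12]. To our knowledge, no earlier result determines how the best performance depends on the number of relayed signals.

We determine this dependence for identical linear controllers with noisy relative sensors and ideal one-way links. The contributions are as follows.

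- With a positive actuator delay, the optimal amplitude gain with $m$ signals is $N^{1/(4m+1)}$ up to logarithmic factors (Theorem 1). The lower bound allows controllers of any order, tuned to $N$.
- With or without actuator delay, string stability at zero headway is achievable exactly when $m$ is at least of order $\log N$ (Corollary 1). Theorem 2 gives an explicit design with $\lceil\log_4N\rceil$ signals. For a small enough bandwidth, it tolerates unknown and unequal lags and delays.
- Peaking cannot be avoided in this class. The optimal peak-to-peak gain, with $m$ unrestricted, has order $\log N$, and the same design attains it (Theorem 3).

The design combines internal model control [13] with a bank of geometric averages. Such banks are familiar from rational approximation [14] and from streaming algorithms for noisy running sums [15]. The lower bound applies potential theory to the singular values of a Hankel matrix formed along the string.

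Sections II and III give the notation and the problem. Section IV presents the observer, Section V treats string stability, and Section VI treats peaking. Sections VII and VIII contain examples and conclusions. The longer proofs are in the appendices.

## II. Notation

$\mathbb C_+$ is the open right half-plane, and $\mathcal H_\infty$ is the space of bounded holomorphic functions on it. For a transfer function $F$, $\|F\|_1$ is the total variation of its impulse response, so $|F(s)|\le\|F\|_1$ on $\mathbb C_+$. Signals and their Laplace transforms share a symbol. Unsubscripted norms are Euclidean or spectral.

The symbol $\log$ denotes the natural logarithm. The positive constants $c$ and $C$ may change from line to line and depend only on the vehicle parameters $\tau$ and $\phi$. Absolute constants depend on nothing. Throughout, $N\ge3$.

## III. Problem formulation

### A. Longitudinal dynamics

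The leader is vehicle $0$ and the followers are $1,\dots,N$. Let $p_i$ be the deviation of vehicle $i$ from steady cruising. We use the third-order model of [1], with engine time constant $\tau\ge0$, and allow an actuator delay $\phi\ge0$:
$$
p_i=P(s)(u_i+d_i),\qquad P(s)=\frac{e^{-\phi s}}{s^2(\tau s+1)}. \tag{1}
$$
Here $u_i$ is the control input and $d_i$ is an unknown disturbance. We set $u_0=0$, so $d_0$ is an arbitrary unannounced maneuver of the leader. Initial deviations are zero.

### B. Inter-vehicle distance and measurements

The desired gap is a constant $D$, so the spacing error is $e_i=p_{i-1}-p_i$. Follower $i$ measures
$$
y_i=(e_i,\dot e_i,\ddot e_i)^T+w_i ,
$$
where $w_i$ is sensor noise. As in [2] and [8], no absolute position or speed is available.

### C. Inter-vehicle communication structure

**Assumption 1.** Every follower runs the same causal linear time-invariant controller
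$$
(y_i,\mu_{i-1})\mapsto(u_i,\mu_i),\qquad \mu_i(t)\in\mathbb R^m .
$$
The message $\mu_i$ reaches vehicle $i+1$ without error or latency, and $\mu_0=0$. The controller may depend on $N$, and its transfer matrix need not be rational.

The number $m$ counts transmitted signals and does not restrict the controller order. If each vehicle broadcasts $k$ scalars to $r$ followers, a shift register reproduces the scheme with $m=rk$. Linear link dynamics can be absorbed into the controller. Our lower bounds therefore cover both situations.

### D. Control objectives

A controller is *admissible* if it satisfies Assumption 1 and the following objective.

**O1 (internal stability).** The loop of one follower is well posed, and its transfer matrix from $(d_0,d_1,w_1,\mu_0)$ to $(e_1,u_1,\mu_1)$ has entries in $\mathcal H_\infty$.

Vehicle $i$ sees its predecessor only through $u_{i-1}+d_{i-1}$ and $\mu_{i-1}$, so O1 makes every finite platoon stable.

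Let $\mathcal T$ be the transfer matrix from $(d_0,\dots,d_N,w_1,\dots,w_N)$ to $(e_1,\dots,e_N,u_1,\dots,u_N)$. Define the *amplitude gain* and the *peak gain* by
$$
\gamma=\sup_{s\in\mathbb C_+}\max_k\sum_l|\mathcal T_{kl}(s)|,\qquad
\gamma_{\rm pk}=\max_k\sum_l\|\mathcal T_{kl}\|_1\ \ge\ \gamma .
$$
If all inputs are sinusoids of a common frequency, with arbitrary phases and amplitudes at most one, then $\gamma$ bounds all steady-state output amplitudes. The peak gain is the induced $L_\infty$ norm for arbitrary bounded inputs.

**O2 (string stability).** The gain $\gamma$ is bounded independently of $N$.

Objective O2 bounds the $L_2$ gain from any one vehicle, including the leader, to any spacing error. The blocks of $\mathcal T$ belonging to the followers' inputs are triangular Toeplitz matrices. Hence O2 also bounds the $(L_2,\ell_2)$ gain from all those inputs together.

We write $\gamma^*(m,N)$ for the infimum of $\gamma$ over admissible controllers with $m$ signals.

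## IV. Distributed observer-based controller

### A. Error model

**Lemma 1.** For an admissible controller, let $G_i$ be the transfer function from $p_0$ to $p_i$, with $G_0=1$. Each $G_i$ is holomorphic on $\mathbb C_+$. For each $s\in\mathbb C_+$, the sequence $(G_i(s))_{i\ge0}$ satisfies a monic linear recurrence of order $m+1$. If $w_k=(1,s,s^2)^T\nu_k$ and $\iota_k=\nu_k+P(d_{k-1}-d_k)$, then
$$
Pu_i=\sum_{k=1}^iG_{i-k+1}\iota_k,\qquad
e_i=\sum_{k=1}^i(G_{i-k}-G_{i-k+1})\iota_k-\nu_i. \tag{2}
$$
Consequently $\gamma\ge1$ and, on $\mathbb C_+$ for $1\le i\le N$,
$$
|G_i|\le\gamma,\qquad |G_i-G_{i-1}|\le\frac{\gamma}{|P|},\qquad
\sum_{k=1}^N|G_k|\le\gamma|P|\max(1,|s|^2). \tag{3}
$$

*Proof.* See Appendix A.

At low frequency, (3) forces $G_i(s)$ to decay over roughly $|s|^{-2}$ vehicles. A faster decay produces large spacing errors, and a slower decay accumulates noise.

### B. Distributed observer design

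Our controllers use only the range measurement $y_i^1=e_i+w_i^1$. For them, (2) covers all noise, with $\nu_i=w_i^1$.

Put $R=e^{-\phi s}/(s+1)^3$. Choose *weights* $f_0,\dots,f_m$ and *forgetting factors* $z_0,\dots,z_m$ in $\mathcal H_\infty$, continuous up to the imaginary axis, such that
$$
\sum_{j=0}^mf_j=1,\qquad
\frac{z_0}R,\ \frac{f_1}R,\dots,\frac{f_m}R\in\mathcal H_\infty,\qquad
\frac{f_j(1-z_j)}{s^2}\in\mathcal H_\infty\quad(0\le j\le m). \tag{4}
$$
With $F=\sum_jf_jz_j$, the observer and the control law are
$$
\begin{aligned}
\mu_i^j&=z_j\mu_{i-1}^j+\frac{f_jz_j}R\,y_i^1-\frac{f_j(1-z_j)P}R\,u_i,\qquad 1\le j\le m,\\
u_i&=Fu_i+\frac FP\,y_i^1+\frac RP\sum_{j=1}^m(z_j-z_0)\mu_{i-1}^j .
\end{aligned} \tag{5}
$$

**Lemma 2.** Under (4), the controller (5) is admissible and $G_i=\sum_jf_jz_j^i$. Define
$$
S_j=\sum_{k=0}^{N-1}|z_j|^k,\quad
\alpha_j=\frac{|z_j|S_j}{|P|},\quad
\beta_j=|1-z_j|S_j,\quad
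\kappa_j=|P||1-z_j|(1+\beta_j).
$$
Then, with an absolute constant $C$,
$$
\gamma\le C+C\sup_{\operatorname{Re}s=0,\ s\ne0}\ \sum_{j=0}^m|f_j|(\alpha_j+\beta_j+\kappa_j). \tag{6}
$$

*Proof.* See Appendix A.

**Remark 1.** When $d_0$ is the only input, $R\mu_i^j=f_j(z_j^ip_0-p_i)$. Thus each signal is a version of the leader-following error, the quantity estimated in [1]. It is restricted to one frequency band and has its own rate of forgetting along the string.

## V. String stability

### A. The optimal gain

**Theorem 1.** Let $\tau\ge0$ and $\phi>0$. For all $N\ge3$ and $m\ge0$,
$$
c\left(\frac N{\log^{16}N}\right)^{\frac1{4m+1}}
\le\ \gamma^*(m,N)\ \le\
C\,N^{\frac1{4m+1}}\left(1+\frac{\log N}{m+1}\right). \tag{7}
$$
If $\phi=0$, the upper bound is unchanged and the lower bound holds with $4m+4$ in place of $4m+1$.

*Proof.* See Appendix C for the lower bound and Appendix D for the upper bound. The latter uses irrational filters.

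The constants do not depend on $m$, so taking logarithms gives the following criterion.

**Corollary 1.** Let $\tau,\phi\ge0$. Admissible controllers with $m_N$ signals can achieve O2 if and only if
$$
\liminf_{N\to\infty}\frac{m_N}{\log N}>0 .
$$

The idea behind (7) is as follows. The sequence $G_i(s)$ has $m+1$ spatial modes. By (3), some mode must decay at a rate between roughly $|s|^2/\gamma$ and $\gamma|s|^2$. Causality prevents a decay rate from falling faster than $|s|$ as the frequency decreases. One mode can therefore serve a band of frequencies of ratio at most about $\gamma^2$, and the bands must cover the range from $N^{-1/2}$ to $1$.

In a finite platoon, modes may grow along the string or be nearly invisible. We therefore replace their decay rates by quantities built from singular values. For $1\le n\le\log N$, put
$$
E=\log^4N,\qquad\delta=E/N,\qquad T=N-2n+2 .
$$
For a sequence $(G_i)$, let $H_t=[G_{t+k+l}]_{k,l=0}^{n-1}$. With singular values in decreasing order, set
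$$
x_j=\frac{E-\log\sigma_j(H_T)}T,\qquad 1\le j\le n. \tag{8}
$$

**Lemma 3.** There are absolute constants $\varepsilon\in(0,1/100)$ and $N_0$ with the following property. Let $N\ge N_0$ and $1\le n\le\log N$. Let $(G_i)_{i\ge0}$ be a complex sequence satisfying a monic linear recurrence of order $n$, with $G_0=1$ and $|G_i|\le N$ for $i\le N$. Then $\delta/2\le x_1\le\dots\le x_n\le\infty$, and the following hold.

(a) If $|G_i|<4^{-n}$ for $1\le i\le n$, then $x_n\ge1/2$.

(b) If $|G_{\lfloor N/2\rfloor}|\ge1/2$, then $x_1\le2\delta$.

(c) Suppose that $|G_i-G_{i-1}|\le1/L_-$ for $1\le i\le N$, where $E\le L_-\le N/E$, and that $\sum_{i=0}^N|G_i|\le L_+$. Then, for every $0\le k\le n$,
$$
\sum_{j\le k}x_j\ge\frac\varepsilon{L_+}\qquad\text{or}\qquad\sum_{j>k}\frac1{x_j}\ge\varepsilon L_- .
$$

*Proof.* See Appendix B.

### B. An explicit parameter design

Let $m=\lceil\log_4N\rceil$, choose a bandwidth $b>0$, and put
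$$
\psi(x)=\frac{1+5x+10x^2}{(1+x)^5}.
$$
Set $\psi_{-1}=1$, $\psi_m=0$ and $\psi_j(s)=\psi(2^js/b)$ for $0\le j<m$. Use (5), designed for $\tau=\phi=0$, with
$$
f_j=\psi_{j-1}-\psi_j,\qquad z_j=1-4^{-j}\quad(0\le j<m),\qquad z_m=1. \tag{9}
$$
This controller is finite-dimensional, and $b$ is its only tuning parameter.

**Theorem 2.** There are absolute constants $c_1$ and $C$ with the following property. Let each vehicle have its own parameters $\tau_i,\phi_i\ge0$ in (1), with $b(\tau_i+\phi_i)\le c_1$. Under the controller (9) with ideal links, the platoon is internally stable, and
$$
\gamma\le C(b^2+b^{-2}),\qquad\gamma_{\rm pk}\le C(b^2+b^{-2})\log N .
$$
If all $|d_i(t)|\le\bar d$ and all $|w_i^1(t)|\le\bar w$, then
$$
|e_i(t)|\le C(b^{-2}\bar d+\bar w)\log N\qquad\text{for all }i,t. \tag{10}
$$

*Proof.* See Appendix E.

### C. Comparison with look-ahead alone

The next bound is a finite-propagation argument in the spirit of [3], [8]. We include it to show what relaying achieves.

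**Proposition 1.** Let $\phi>0$. Suppose that each $u_i$ is a causal linear time-invariant function of $y_i,\dots,y_{i-r+1}$ only, and that the platoon is well posed with $\gamma<\infty$. Then $\gamma\log^2(2\gamma)\ge cN/r^2$.

*Proof.* Let $G_N$ be the transfer function from $d_0$ to $u_N$, which is also that from $p_0$ to $p_N$. Summing the spacing errors gives $|1-G_N|\le N\gamma/|P|$, and so $\gamma\ge1$. The effect of $d_0$ passes through an actuator at least once every $r$ vehicles. Hence $|G_N(\sigma)|\le\gamma e^{-\sigma\phi N/r}$ for $\sigma>0$.

Take $\sigma=r\log(2\gamma)/(\phi N)$. If $\sigma>1$, the claim is immediate. Otherwise $1/2\le CN\gamma\sigma^2$, which is the claim. ∎

Thus look-ahead alone needs $r\ge c\sqrt N$ for a bounded gain, with a constant depending on that bound. The observer needs one predecessor and $\lceil\log_4N\rceil$ signals.

**Remark 2.** The upper bounds do need fast links. If $\phi>0$ and every hop has latency $\theta\le\phi$, the same proof gives $\gamma\log^2(2\gamma)\ge cN\theta^2$. Theorem 1 identifies a separate obstruction, which remains at zero latency.

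## VI. Peaking effect and platoon safety

**Theorem 3.** Let $\tau,\phi\ge0$. Every admissible controller, with any $m$, has $\gamma_{\rm pk}\ge c\log N$. Hence the optimal peak gain over all $m$ has order $\log N$, and (9) attains this order for a suitable fixed $b$.

*Proof.* Define
$$
A_i=\sup_{0<\sigma\le1}|G_i/P|(\sigma),\qquad
B_l=\sup_{0<\sigma\le1}|P(G_{l-1}-2G_l+G_{l+1})|(\sigma).
$$
By (2), the row of $u_N$ gives $\sum_{i=1}^NA_i\le\gamma_{\rm pk}$, and the row of $e_N$ gives $\sum_{l=1}^{N-1}B_l\le\gamma_{\rm pk}$. For $1\le i\le N/2$,
$$
1=2G_i-G_{2i}+\sum_{l=1}^{2i-1}\min(l,2i-l)\,(G_{l-1}-2G_l+G_{l+1}).
$$
Evaluate this at $\sigma=i^{-1/2}$, where $ci\le P(\sigma)\le i$, and divide by $i$:
$$
\frac1i\le2A_i+A_{2i}+\frac C{i^2}\sum_{l<2i}lB_l .
$$
Sum over $i$ and use $\sum_{i>l/2}i^{-2}\le C/l$. This gives $c\log N\le\gamma_{\rm pk}$. The upper bound is Theorem 2. ∎

By (10), a platoon that starts in formation under the controller (9) is collision-free whenever $D>C(b^{-2}\bar d+\bar w)\log N$.

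## VII. Examples

For $\phi>0$, Theorem 1 gives the following optimal amplitude gains. The powers of $N$ are exact up to logarithmic factors.

| Relayed signals $m$ | $0$ | $1$ | $2$ | $3$ | $\lceil\log_4N\rceil$ |
|---|---|---|---|---|---|
| $\gamma^*(m,N)$ | $N$ | $N^{1/5}$ | $N^{1/9}$ | $N^{1/13}$ | bounded |

The design (9) uses five signals for $N=10^3$ and ten for $N=10^6$.

Exact reconstruction of the leader-following error is not the best use of even one signal. Suppose that every follower regulates that error with the same law, so that $G_i=G$ for all $i\ge1$. At the point $\sigma\in(0,1)$ where $P(\sigma)=\sqrt N$, (3) gives
$$
1\le|1-G|+|G|\le2\gamma/\sqrt N .
$$
Such designs have $\gamma\ge\sqrt N/2$, whereas one signal with frequency-dependent forgetting achieves $O(N^{1/5}\log N)$.

These comparisons are asymptotic. We have not optimized the constants or the power of the logarithm, and the lower bound in (7) is not numerically informative for short platoons.

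## VIII. Conclusions and Future Directions

### A. Conclusions

For identical linear controllers with noisy relative sensors and ideal one-way links, relayed observer signals can replace both the time headway and the leader broadcast. The number of signals needed has order $\log N$. With a positive actuator delay and a fixed number $m$ of signals, the optimal amplitude gain has growth exponent exactly $1/(4m+1)$. With unrestricted $m$, the optimal peak gain has order $\log N$.

### B. Future Directions

- The lower bound of Theorem 1 uses identical, time-invariant, one-way controllers. We do not know whether it survives when the controllers differ between vehicles.
- For $\phi=0$, we only locate the exponent between $1/(4m+4)$ and $1/(4m+1)$.
- The conjecture in [6] concerns uncertain links rather than noisy sensors, and it is not settled here. Lemma 3 may be useful for it.

## Appendix A: Proofs of Lemmas 1 and 2

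*Lemma 1.* For the stated noise,
$$
y_i=(1,s,s^2)^T(Pu_{i-1}+\iota_i-Pu_i).
$$
Solving the loop of vehicle $i$ gives
$$
\begin{pmatrix}Pu_i\\ \mu_i\end{pmatrix}
=M(s)\begin{pmatrix}Pu_{i-1}+\iota_i\\ \mu_{i-1}\end{pmatrix},
$$
where $M$ has size $m+1$ and does not depend on $i$. It is holomorphic on $\mathbb C_+$ by O1, since $P$ has no zeros or poles there. Thus $G_i=(M^i)_{11}$, and the Cayley–Hamilton theorem gives the recurrence.

Iteration and the identity $e_i=Pu_{i-1}-Pu_i+\iota_i-\nu_i$ give (2). The first two bounds in (3) are the entries from $d_0$ to $u_i$ and $e_i$. The third follows from the row of $u_N$ by choosing the phases of unit numbers $\nu_k$. Finally, $G_1(s)\to1$ as $s\to0$, so $\gamma\ge1$. ∎

*Lemma 2.* We have $R/P\in\mathcal H_\infty$. Also, $|R|\ge c$ for $|s|\le1$ and $|P|\le|s|^{-2}$ on $\mathbb C_+$. Together with (4), these facts show that all coefficients in (5) belong to $\mathcal H_\infty$. Since $F=O(|s|^{-3})$ at infinity, (5) defines a causal controller.

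Put $v=u_{i-1}+d_{i-1}-d_i$ and $\Sigma=\sum_{j\ge1}(z_j-z_0)\mu_{i-1}^j$. Substituting $y_i^1=P(v-u_i)+\nu_i$ in (5) gives
$$
u_i=Fv+\frac FP\nu_i+\frac RP\Sigma,\qquad e_i=P(1-F)v-F\nu_i-R\Sigma .
$$
Here $P(1-F)=\sum_jPf_j(1-z_j)\in\mathcal H_\infty$. With the first line of (5), this proves O1.

Let $d_0$ be the only input. We check that the solution is
$$
G_i=\sum_jf_jz_j^i,\qquad R\mu_i^j=f_j(z_j^i-G_i)p_0 .
$$
These formulas hold at $i=0$, and they satisfy the first line of (5) by substitution. Since $\sum_{j\ge0}f_j(z_j^{i-1}-G_{i-1})=0$, they give $R\Sigma=(G_i-FG_{i-1})p_0$. This is the second line of (5).

Finally, put $\Delta_k=G_k-G_{k+1}=\sum_jf_j(1-z_j)z_j^k$. By (2) and telescoping, every row sum of $\mathcal T$ is at most an absolute constant times
$$
1+\frac1{|P|}\sum_{k=1}^N|G_k|+\sum_{k=0}^{N-1}|\Delta_k|
+|P|\Big(|\Delta_0|+\sum_{k=0}^{N-2}|\Delta_k-\Delta_{k+1}|\Big). \tag{11}
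$$
The triangle inequality and the maximum principle give (6). ∎

## Appendix B: Proof of Lemma 3

All constants in this appendix are absolute. The symbol $\Lambda$ denotes a bound of the form $\exp(C\log^3N)$, which may change from line to line. Thus $(CN)^{Cn^2}\le\Lambda$ and $\log\Lambda=o(E)$. We choose $\varepsilon$ first and then $N_0$. The bound $x_1\ge\delta/2$ follows from $\|H_T\|\le nN$.

Let $Z$ be the shift, $(ZY)_i=Y_{i+1}$, and let $W_tY=(Y_t,\dots,Y_{t+n-1})^T$. The *rate* of a complex number $z$ is $-\log|z|$.

### Step 1: Separating the modes

Clip the rates of the $n$ characteristic roots to $[-2\delta,1]$ and sort them. Cut the list wherever two consecutive values differ by more than $1/N$. In each resulting group, the clipped rates differ by at most $n/N$. There are three kinds of groups.

- A group containing the clipped value $-2\delta$ is *growing*. Its rates are at most $-\delta$.
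- A group containing the clipped value $1$ is *extinct*. Its rates are at least $1/2$.
- Every other group $I$ is *regular*. Its rates lie in $(-2\delta,1)$, and we let $\chi_I$ be one of them.

Let $n_I$ be the size of group $I$. Decompose $G=\sum_IG^I$, where $G^I$ is annihilated by the monic polynomial with the roots in $I$. Let $H_t^I$ be the $n\times n$ Hankel matrix of $G^I$. Its rank is at most $n_I$.

Roots $z,z'$ in different groups satisfy
$$
\frac{|z-z'|}{\max(1,|z|)\max(1,|z'|)}\ge\frac cN .
$$
Indeed, if $|z|>|z'|$, then $|z'|\le e^{-1/N}|z|$, $|z|\ge1/e$ and $|z'|\le2$.

Let $Q_I(X)$ be the product of $(X-z)/\max(1,|z|)$ over the roots in $I$. Let $\widetilde Q_I$ be the same product over the other roots. Each has coefficient $\ell_1$ norm at most $2^n$, and their resultant has modulus at least $(c/N)^{n^2}$. Cramer's rule for the Sylvester matrix therefore gives, for $0\le k<n$,
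$$
X^k=A_kQ_I+B_k\widetilde Q_I ,
$$
where both products have degree less than $n$ and coefficients at most $\Lambda$.

For every solution $Y$ of the recurrence, $(B_k\widetilde Q_I)(Z)Y=Z^kY^I$. Hence there is a matrix $\Pi_I$ with $\|\Pi_I\|\le\Lambda$ and $\Pi_IW_tY=W_tY^I$. If there is only one group, take $\Pi_I$ to be the identity. In particular,
$$
\|H_0^I\|\le\Lambda,\qquad\|H_T^I\|\le\Lambda .
$$

Hankel matrices are symmetric, so $\Pi_IH_T\Pi_J^T$ equals $H_T^I$ if $I=J$ and zero otherwise. Also $H_T=\sum_IH_T^I$. Thus each of $H_T$ and $\operatorname{diag}(H_T^I)$ is obtained from the other by multiplication with matrices of norm at most $\Lambda$. We can therefore match the indices $j$ bijectively with the pairs $(I,l)$, $1\le l\le n_I$, so that
$$
\Lambda^{-1}\sigma_l(H_T^I)\le\sigma_j(H_T)\le\Lambda\,\sigma_l(H_T^I). \tag{12}
$$

### Step 2: Growth within a group

Suppose that a monic polynomial of degree at most $n$ annihilates $Y$, and that its roots have modulus at most $\rho\in[1/3,3]$. Interpolate $X^t$ at these roots in Newton's form. The divided difference of order $l$ has modulus at most $\binom tl\rho^{t-l}$. Consequently
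$$
\|W_tY\|\le(C(t+n))^n\rho^t\|W_0Y\|\qquad(t\ge0). \tag{13}
$$
If instead all roots have modulus at least $\rho$, the same estimate applies to the reversed sequence with $1/\rho$. We obtain
$$
\begin{aligned}
&|G_i^I|\le\Lambda e^{-\delta(T-N/2)}\le e^{-E/3}
&&(I\text{ growing},\ i\le N/2),\\
&\|H_t^I\|\le\Lambda e^{-t/2}
&&(I\text{ extinct},\ t\le N),\\
&\Lambda^{-1}\sigma_l(H_0^I)\le e^{t\chi_I}\sigma_l(H_t^I)\le\Lambda\sigma_l(H_0^I)
&&(I\text{ regular},\ t\le N).
\end{aligned} \tag{14}
$$
For the last line, identify a vector $v$ with a polynomial, so that $H_t^Iv=W_t\,v(Z)G^I$. Then apply (13) in both directions and use the min–max principle.

Since $(C(i+n))^n\le\Lambda e^{\delta i}$, every solution $Y$ belonging to a non-growing group also satisfies
$$
|Y_i|\le\Lambda e^{3\delta i}\|W_0Y\|\qquad(i\ge0). \tag{15}
$$

### Step 3: Parts (a) and (b)

Suppose that all roots have modulus at least $1/3$. Then $\prod_z(1-Z/z)$ annihilates $G$, has constant term $1$, and has coefficient $\ell_1$ norm at most $4^n$. This is incompatible with $G_0=1$ and the hypothesis of (a). Under that hypothesis an extinct group therefore exists. By (12) and (14), $\sigma_n(H_T)\le\Lambda e^{-T/2}$, so $x_n\ge1/2$.

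For (b), put $t=\lfloor N/2\rfloor$. Some group has $|G_t^I|\ge1/(2n)$, and it is regular by (14). The last line of (14) gives $t\chi_I\le\log\Lambda$, and then $\|H_T^I\|\ge1/\Lambda$. By (12), $x_1\le(E+\log\Lambda)/T\le2\delta$.

### Step 4: Discarding invisible modes

Call a pair $(I,l)$ *visible* if $I$ is regular and $\sigma_l(H_0^I)\ge e^{-E}$. By (12) and (14), its matched index $j$ satisfies
$$
0\le x_j-\chi_I\le3\delta . \tag{16}
$$
Let a regular group $I$ have $n_I'$ visible pairs. We claim that there is a monic polynomial $v_I$ of degree at most $n_I'$, with each zero within $1/N$ of a root in $I$, such that
$$
\|W_0\,v_I(Z)G^I\|\le\Lambda e^{-E}. \tag{17}
$$

Let $Q$ be the monic polynomial of the group. If $n_I'=n_I$, take $v_I=Q$. Otherwise, the min–max principle gives a polynomial $v$ of degree at most $n_I'$, with unit coefficient vector, such that $\|H_0^Iv\|\le e^{-E}$. Write
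$$
v(X)=v_*\prod_\zeta\frac{X-\zeta}{\max(1,|\zeta|)},\qquad|v_*|\ge2^{-n}.
$$
Suppose that $\zeta$ is farther than $1/N$ from all roots in $I$. On the solutions of $Q(Z)Y=0$, its factor has as inverse the polynomial
$$
-\frac{\max(1,|\zeta|)}{Q(\zeta)}\cdot\frac{Q(X)-Q(\zeta)}{X-\zeta},
$$
evaluated at $X=Z$. This polynomial has coefficients at most $(CN)^n$. By (13), it acts on $W_0Y$ with norm at most $(CN)^{2n}$. Removing all such factors and making the result monic costs a factor $\Lambda$. This proves (17).

For an extinct group, let $v_I$ be its own monic polynomial. Multiply all zeros of all the $v_I$ by $e^{-6\delta}$, and call the results the *damped zeros*. Assign the damped zeros of each regular group to distinct visible pairs of that group. By (16) and $x_j\ge\delta/2$, a damped zero assigned to index $j$ has rate in
$$
[x_j+2\delta,\ x_j+7\delta]\subset[x_j,\ 15x_j]. \tag{18}
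$$

### Step 5: Part (c)

Suppose that both alternatives in (c) fail. Define
$$
Y_i=e^{-6\delta i}\sum_{I\text{ not growing}}G_i^I,\qquad Y^*=\max_i|Y_i| .
$$
By (15), $\sum_{i\ge N/2-1}|Y_i|\le e^{-E}$. Combine this with (14), the hypotheses of (c), $L_+\ge1$ and $\delta\le1/L_-$. We get
$$
Y^*\ge\tfrac12,\qquad\|Y\|_{\ell_1}\le2L_+,\qquad|Y_{i+1}-Y_i|\le\frac{10Y^*}{L_-}\quad(i\ge0). \tag{19}
$$

Let $B(X)=\prod_\zeta(X-\zeta)/(1-\bar\zeta X)$ be the Blaschke product with the damped zeros. On $\ell_2$, each numerator factor evaluated at $Z$ has norm at most $2$. The inverse of each denominator has norm at most $N$. Applying (15) and (17) group by group gives
$$
\|B(Z)Y\|_{\ell_2}\le\Lambda e^{-E}\le e^{-E/2}. \tag{20}
$$
Factor $B=B_1B_2$, where $B_1$ contains the zeros assigned to indices $j\le k$. Put $V=B_2(Z)Y$. We show that $V$ is small, and also that it is close to a unimodular multiple of $Y$.

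*The sequence $V$ is small.* By (18),
$$
1-|B_1(0)|^2\le30\sum_{j\le k}x_j\le30\varepsilon/L_+ .
$$
The left side is the sum of the squared moduli of the nonconstant Taylor coefficients of $B_1$. Moreover, $\|V\|_{\ell_2}^2\le\|Y\|_{\ell_2}^2\le2L_+Y^*$. Apply the Cauchy–Schwarz inequality to $B_1(Z)V=B(Z)Y$ and use (20). For every $i$,
$$
|V_i|\le2\big(e^{-E/2}+\sqrt{60\varepsilon Y^*}\big)\le C\sqrt\varepsilon\,Y^*. \tag{21}
$$

*The sequence $V$ is close to $B_2(1)Y$.* A number $\zeta$ of rate $\chi>0$ satisfies $1/(1-|\zeta|)\le1+1/\chi$. Hence the zeros of $B_2$ satisfy
$$
\sum_\zeta\frac1{1-|\zeta|}\le3n+\sum_{j>k}\frac1{x_j}\le2\varepsilon L_- .
$$
On the disc $|X|\le e^{1/L_-}$ we therefore have $|1-\bar\zeta X|\ge(1-|\zeta|)/2$. There, each factor of $B_2$ has derivative at most $8/(1-|\zeta|)$ and modulus at most $1+16/(L_-(1-|\zeta|))$. It follows that $|B_2'|\le C\varepsilon L_-$ on this disc. The same bound holds for $(B_2(X)-B_2(1))/(X-1)$.

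Choose $i_0$ with $|Y_{i_0}|=Y^*$, and for a sequence $A$ put
$$
\|A\|_*^2=\sum_{t\ge0}e^{-2t/L_-}|A_{i_0+t}|^2 .
$$
In this weighted space, $Z$ is unitarily equivalent to $e^{1/L_-}$ times the shift on $\ell_2$. A holomorphic function of $Z$ thus has norm at most its supremum on the disc above. By (19),
$$
\|V-B_2(1)Y\|_*\le C\varepsilon L_-\|(Z-1)Y\|_*\le C\varepsilon Y^*\sqrt{L_-}.
$$
Since $|B_2(1)|=1$, (21) now gives $\|Y\|_*\le C\sqrt\varepsilon\,Y^*\sqrt{L_-}$.

On the other hand, (19) gives $|Y_{i_0+t}|\ge Y^*/2$ for $t\le L_-/20$. Hence $\|Y\|_*\ge cY^*\sqrt{L_-}$. This is a contradiction when the absolute constant $\varepsilon$ is small enough. ∎

## Appendix C: Proof of the lower bound in Theorem 1

Take an admissible controller and put $n=m+1$. Since $\gamma\ge1$, the claim is trivial for a suitable $c$ if $N$ is bounded, if $n>\log N$, or if $\gamma>N$. Otherwise Lemma 3 applies to $(G_i(s))$ at every $s\in\mathbb C_+$.

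### Step 1: Dependence on the frequency

Put $U_k=x_1+\dots+x_k$ and $U_0=0$. The product $\sigma_1\cdots\sigma_k$ is the norm of the $k$th exterior power of the holomorphic matrix $H_T(s)$. Its logarithm is therefore subharmonic or identically $-\infty$ [16]. Thus, for $k\ge1$, $U_k$ is positive and superharmonic on $\mathbb C_+$, or identically $+\infty$.

Let $\mathcal D(\rho)=\{s:|s-\rho|<|s+\rho|/3\}$, the disc with diameter $(\rho/2,2\rho)$. The minimum principle, applied outside the smaller disc $|s-\rho|\le|s+\rho|/4$, gives
$$
U_k(s)\ge\Big(\inf_{\mathcal D(\rho)}U_k\Big)\min\Big(1,\frac1{\log4}\log\Big|\frac{s+\rho}{s-\rho}\Big|\Big).
$$
For $\rho'\le\rho$ and $s\in\mathcal D(\rho')$,
$$
\log\Big|\frac{s+\rho}{s-\rho}\Big|\ge\frac{2\rho\operatorname{Re}s}{|s+\rho|^2}\ge\frac{\rho'}{9\rho}.
$$
For real $q$, define $t_k(q)=e^{2q}\inf_{\mathcal D(e^{-q})}U_k$. Then $t_1\le\dots\le t_n$, and
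$$
t_k(q')\ge\tfrac1{13}\,e^{q'-q}\,t_k(q)\qquad(q'\ge q). \tag{22}
$$

### Step 2: Most frequency scales need an active index

Put $\Gamma=8e^\phi(1+\tau)\gamma$. For $q\ge1$ and $s\in\mathcal D(e^{-q})$, (3) gives
$$
|G_i-G_{i-1}|\le\Gamma e^{-2q},\qquad\sum_{i=0}^N|G_i|\le\Gamma e^{2q}. \tag{23}
$$
Hence Lemma 3(c) applies, with $L_-=e^{2q}/\Gamma$ and $L_+=\Gamma e^{2q}$, whenever
$$
\tfrac12\log(\Gamma E)\le q\le\tfrac12\log(\Gamma N/E). \tag{24}
$$
Call index $j$ *active at $q$* if $\varepsilon/\Gamma\le t_j(q)\le\Gamma$. By (22), each index is active at no more than $2\log\Gamma+C$ integers.

We claim that at most $Cn$ integers in (24) have no active index. Let $q$ be such an integer, and let $k$ be the number of indices with $t_j(q)<\varepsilon/\Gamma$. Then $t_j(q)>\Gamma$ for $j>k$. Choose $s\in\mathcal D(e^{-q})$ with $U_k(s)<\varepsilon/L_+$. For $j>k$ we have $U_j(s)\ge2U_k(s)$, so
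$$
x_j(s)\ge\frac{U_j(s)-U_k(s)}{j-k}\ge\frac{e^{-2q}t_j(q)}{2(j-k)} .
$$
The second alternative of Lemma 3(c) must hold. Since $t_j$ is nondecreasing in $j$,
$$
\frac\varepsilon2\le\sum_{j>k}(j-k)\frac\Gamma{t_j(q)}
\le\Bigg(\sum_{j:\,t_j(q)>\Gamma}\sqrt{\frac\Gamma{t_j(q)}}\Bigg)^2 .
$$
For fixed $j$, sum $\sqrt{\Gamma/t_j(q)}$ over the integers $q\ge0$ with $t_j(q)>\Gamma$. By (22), starting from the first such integer, this sum is bounded by an absolute constant. Taking square roots in the last display and summing over $q$ proves the claim.

### Step 3: The first and last indices

At $q_*=\frac12\log(\Gamma N)$, (23) gives $|G_{\lfloor N/2\rfloor}|\ge1/2$. Lemma 3(b) then gives $t_1(q_*)\le2\Gamma E$. By (22),
$$
t_1(q)\le Ce^qE\sqrt{\Gamma/N}\qquad(q\le q_*). \tag{25}
$$

Now let $\phi>0$ and $\rho=2+6(\log N)/\phi$. On $\mathcal D(\rho)$, the last bound in (3) gives
$$
\sum_{i=1}^N|G_i|\le Ne^{-\phi\rho/2}\le N^{-2}<4^{-n}.
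$$
Lemma 3(a) gives $U_n\ge1/2$ there. By (22),
$$
t_n(q)\ge ce^q/\log N\qquad(q\ge0). \tag{26}
$$

### Step 4: Counting

Let $\phi>0$. If $n=1$, then (25) and (26) at $q=0$ give $\Gamma\ge cN/\log^{10}N$, which suffices.

If $n\ge2$, consider the integers $q$ with
$$
\log\Gamma+\log E+C_0\ \le\ q\ \le\ \tfrac12\log N-\tfrac32\log\Gamma-\log E-C_0 , \tag{27}
$$
where $C_0$ is a large constant. They satisfy (24). By (25) and (26), neither index $1$ nor index $n$ is active at any of them. Step 2 therefore gives
$$
\tfrac12\log N-\tfrac52\log\Gamma-2\log E\le2(n-2)\log\Gamma+Cn .
$$
This also holds if (27) contains no integer. Equivalently,
$$
\log(N/E^4)\le(4m+1)\log\Gamma+C(m+1),
$$
which is the lower bound in (7).

If $\phi=0$, replace the left end of (27) by $\frac12\log(\Gamma E)$ and allow index $n$ to be active when $n\ge2$. For all $n\ge1$, the count becomes
$$
\tfrac12\log N-2\log\Gamma-\tfrac32\log E\le2(n-1)\log\Gamma+Cn .
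$$
This gives the exponent $1/(4m+4)$. ∎

## Appendix D: Proof of the upper bound in Theorem 1

Put
$$
g=\max\big(10+2\phi,\ N^{1/(4m+1)}\big),\qquad\eta=1/\log g,\qquad\omega_j=g^{-2j-1}\quad(-1\le j\le m).
$$
We construct a controller (5) with $\gamma\le Cg/\eta$, which implies the claim. The estimates below are for $\operatorname{Re}s=0$.

*Weights.* Set $\psi_{-1}=1$ and $\psi_m=0$. For $0\le j<m$, let $\pi_j(x)$ be the quadratic Taylor polynomial of $e^{\phi\omega_jx}(1+x)^5$ at $0$, and put
$$
\psi_j(s)=e^{-\phi s}\,\frac{\pi_j(s/\omega_j)}{(1+s/\omega_j)^5}.
$$
Then $|\psi_j|\le C\min(1,\omega_j/|s|)^3$ and $|1-\psi_j|\le C\min(1,|s|/\omega_j)^3$.

Take $f_j=\psi_{j-1}-\psi_j$. Let $\theta_j$ be the minimum of $1$, $|s|/\omega_j$ and $\omega_{j-1}/|s|$, with the second entry omitted if $j=m$ and the third omitted if $j=0$. Since the $\omega_j$ decrease geometrically,
$$
|f_j|\le C\theta_j^3,\qquad\sum_j\theta_j\le C,\qquad\sum_{j\ge1}|s|\theta_j\le1 . \tag{28}
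$$

*Decay rates.* Put
$$
\chi_j(s)=g\omega_j^2(1+s/\omega_j)^{1-\eta}.
$$
On the closed right half-plane, $|\arg\chi_j|\le(1-\eta)\pi/2$. Hence $\operatorname{Re}\chi_j\ge\eta|\chi_j|$. Also $|\chi_j|\ge g\omega_j^2$. Since $g^{2\eta}=e^2$,
$$
e^{-2}g\omega_j\min(|s|,\omega_{j-1})\le|\chi_j|\le2g\omega_j\max(|s|,\omega_j).
$$
It follows that $|\chi_0|\ge c\min(1,|s|)$ and
$$
\frac{|s|^2}{|\chi_j|}\le Cg\max\Big(1,\frac{|s|}{\omega_{j-1}}\Big)^2,\qquad
\frac{|\chi_j|}{|s|^2}\le2g\max\Big(1,\frac{\omega_j}{|s|}\Big)^2. \tag{29}
$$

*Forgetting factors.* Let $R_0=R$ and $R_j=1$ for $j\ge1$. Let $\xi_j=0$ for $j<m$, and define
$$
\xi_m=g\omega_m^2\,\frac{1+\lambda s/\omega_m}{1+s/\omega_m},\qquad
z_j=\frac{R_j}{1+\chi_j-\xi_j}.
$$
Here $\lambda=2-\eta$ if $m\ge1$, and $\lambda=5+\phi-\eta$ if $m=0$. This choice makes $1-R_m+\chi_m-\xi_m$ and its first derivative vanish at $s=0$.

Since $g\omega_m^2=g^{-(4m+1)}$, we have on the closed right half-plane
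$$
|\xi_m|\le\min(1/2,\ C/N,\ C|\chi_m|).
$$
Hence $z_j/R_j\in\mathcal H_\infty$. Moreover, $f_j=O(s^3)$ at zero for $j<m$, $1-z_m=O(s^2)$, and $f_j/R\in\mathcal H_\infty$ for $j\ge1$. So (4) holds.

For $0\le k\le N$, the bound on $\xi_m$ gives $|z_j|^k\le C|R_j|^k|1+\chi_j|^{-k}$. Also $|1-R|\le C\min(1,|s|)\le C|\chi_0|$. Summing geometric series, we obtain
$$
|z_j|S_j\le\frac{C|R_j|}{\eta|\chi_j|},\qquad
S_j\le\frac{C|1+\chi_j|}{\eta|\chi_j|},\qquad
|1-z_j|\le\frac{C|\chi_j|}{|1+\chi_j|}. \tag{30}
$$
In addition, $|1-z_m|\le Cg|s|^2$ at all frequencies. For $|s|\ge\omega_m$ this follows from (29) and (30). For $|s|\le\omega_m$ it follows from Taylor's formula.

*The gain.* We have $|s|^2\le1/|P|\le|s|^2(1+\tau|s|)$ and $|R/P|\le C\min(1,|s|^2)$. The estimates above therefore give
$$
\beta_j\le\frac C\eta,\qquad
\kappa_j\le\frac{Cg}{\eta\theta_j^2},\qquad
\alpha_0\le\frac C\eta,\qquad
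\alpha_j\le\frac{Cg(1+\tau|s|)}{\eta\theta_j^2}\quad(j\ge1).
$$
By (6) and (28), $\gamma\le Cg/\eta$. ∎

## Appendix E: Proof of Theorem 2

Rescale time so that $b=1$. This divides $d_i$ and $u_i$ by $b^2$ and multiplies $\tau_i$ and $\phi_i$ by $b$. The factor $R$ only normalizes the messages and does not affect $\mathcal T$. It thus suffices to prove $\gamma\le C$ and $\gamma_{\rm pk}\le C(m+1)$ in these units.

*Nominal vehicles.* Let $P=1/s^2$. Since $1-\psi=O(x^3)$ at zero and $\psi=O(x^{-3})$ at infinity, (4) holds. We have $S_j\le4^j$ for all $j$; for $j=m$ this is $N\le4^m$.

Let $\theta_j$ be the minimum of $1$, $2^j|s|$ and $(2^j|s|)^{-1}$, with the second entry omitted if $j=m$ and the third omitted if $j=0$. Then $|f_j|\le C\theta_j^3$ and $\sum_j\theta_j\le C$. Moreover,
$$
\alpha_0=\kappa_m=0,\qquad\alpha_j\le\theta_j^{-2},\qquad\beta_j\le1,\qquad\kappa_j\le2\theta_j^{-2}.
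$$
By (6), $\gamma\le C$.

Each $f_j$ is a dilation of one of the three functions $1-\psi(x)$, $\psi(x/2)-\psi(x)$ and $\psi(x/2)$. Therefore $\|f_j\|_1\le C$, and
$$
\|s^kf_j\|_1\le C2^{-kj}\quad(j\ge1,\ 1\le k\le3),\qquad
\|f_j/s^2\|_1\le C4^j\quad(j<m). \tag{31}
$$
The bound (11) also holds for the peak gain, with $P^{\pm1}$ moved inside each term and $\|\cdot\|_1$ in place of the modulus. The $z_j$ are constants, so by (31) each index $j$ contributes at most $C$. Thus $\gamma_{\rm pk}\le C(m+1)$.

Since $z_0=0$, the map from $(d,\nu)$ to $u$ in (2) involves only the indices $j\ge1$. The map from $(d,\nu)$ to $\dot u$ therefore has peak gain at most
$$
\sum_{j\ge1}\big(3\|sf_j\|_1+4^j\|s^3f_j\|_1\big)\le C. \tag{32}
$$

*Actual vehicles.* Put $V_i=e^{-\phi_is}/(\tau_is+1)$. Then $\|V_i\|_1=1$ and $\|(1-V_i)/s\|_1=\tau_i+\phi_i\le c_1$. The actual platoon is the nominal one driven by
$$
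d_i'=V_id_i-\frac{1-V_i}s\,\dot u_i .
$$
For small $c_1$, (32) shows that the last term has peak gain at most $1/2$ as a function of $(d',\nu)$. By a Neumann series, the loop is well posed and internally stable, and the map from $(d,\nu)$ to $(d',\nu)$ has peak gain at most $2$. Its amplitude gain is then also at most $2$. Both nominal bounds persist up to this factor, and undoing the time scaling gives the stated estimates. ∎
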